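\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ol}{\overline}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bY}{\mathbf{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{On random convex hulls and Tukey's depth:\\ an asymptotically exact B\'ar\'any--Larman theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convex hull of a random sample resembles a level set of Tukey's depth. The classical form of this principle, due to B\'ar\'any and Larman, loses factors that depend on the dimension. We identify the correct level and show that, in high dimensions, nothing is lost. For every log-concave distribution on $\R^d$, the convex hull of $n$ independent points coincides with the set of points of depth greater than $d/(en)$, up to a set whose expected measure is a vanishing fraction of the mass left outside. The convergence, as $d\to\infty$, is uniform in both the distribution and $n$. It follows that the B\'ar\'any--Larman theorem holds for all log-concave measures with universal constants, and that the time at which the hull reaches a typical point determines its depth up to a factor $1+o(1)$.
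\end{abstract}

\section{Introduction}

Tukey's depth \cite{Tuk} measures how central a point $x$ is for a probability measure $\mu$ on $\R^d$. It is defined by
\[
\ol d(x)=\inf_{u\in S^{d-1}}\mu\{y:\ip{y-x}{u}\ge0\}~.
\]
Throughout, $\mu$ has a log-concave density $f$. Uniform measures on convex bodies are included, and no symmetry or smoothness is assumed.

Briend, Lugosi and Oliveira \cite{BLO} examined what happens when the infimum is taken over a few random directions. At intermediate depth, exponentially many directions are needed. For most points, a constant number of directions certify that the depth is below a given $\epsilon$. However, the depth of most points is exponentially small in $d$, so such a certificate says little about its value. One may ask whether some other simple random experiment recovers the depth with a small \emph{relative} error.

Here we sample points instead of directions. Let $X_1,X_2,\ldots$ be independent with law $\mu$, and set
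\[
K_n=\mathrm{conv}(X_1,\ldots,X_n)~,\qquad N(x)=\min\{n:x\in K_n\}~.
\]
Deep points are reached early, so $K_n$ should be close to one of the depth regions, or floating bodies, $F_\delta=\{x:\ol d(x)>\delta\}$. The complement of $F_\delta$ is called the wet part, and we write
\[
v(\delta)=\mu\{x:\ol d(x)\le\delta\}~.
\]
For the uniform measure on a convex body, B\'ar\'any and Larman \cite{BL} proved that
\begin{equation}\label{eq:BL}
\tfrac14\,v(1/n)\le\E[1-\mu(K_n)]\le v(C_d/n)\qquad\text{for }n\ge n_0(d)~,
\end{equation}
where $C_d$ depends on the dimension. Our goal is to find the level $\delta$ that corresponds to a given $n$, and to compare $K_n$ with $F_\delta$, without assuming any relation between $n$ and $d$.

\subsection{Related literature}

B\'ar\'any, Fradelizi, Goaoc, Hubard and Rote \cite{BFGHR} showed that for arbitrary measures the upper bound in \eqref{eq:BL} needs an extra factor $\log n$ in the level. They asked whether \eqref{eq:BL}, and the doubling property $v(2\delta)\le Cv(\delta)$, hold for log-concave measures. Doubling is the subject of a recent preprint of Giannopoulos and Pafis \cite{GP}, which also uses exponential tilting and covariance determinants. We claim no priority for doubling as such. We need it with universal constants, together with a sharper statement for nearby levels, and we prove both.

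Work on volume thresholds \cite{DFM,BGPt} compares $K_n$ with deterministic bodies on the scale of $\log n$. It relies on comparisons between depth and the Cram\'er transform \cite{BC,Paf}, of which Lemma~\ref{lem:local} below is a local version.

For a single point, Hayakawa, Lyons and Oberhauser \cite{HLO} place the median of $N(x)$ between $1/(2\ol d(x))$ and $(3d+1)/\ol d(x)$. At a center of symmetry it is $2d$ by Wendel's theorem \cite{Wen}. The variational formula \eqref{eq:h} is modeled on the separability threshold of Cand\`es and Sur \cite{CS} for Gaussian data. Section~\ref{sec:loo} uses the leave-one-out method \cite{EK}. Related descriptions of regularized estimators for non-Gaussian data appear in \cite{YLTL,ZLTL}. A central difficulty in our setting is that $n/d$ may be arbitrarily large.

\subsection{Contributions and outline}

\subsubsection*{The convex hull is the depth region of level $d/(en)$}

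\begin{tcolorbox}
\begin{theorem}\label{thm:main}
There is a sequence $\epsilon_d\to0$ such that, for every log-concave measure $\mu$ on $\R^d$ and every $n\ge1$,
\[
\E\,\mu\big(K_n\,\triangle\,F_{d/(en)}\big)\le\epsilon_d\;v\Big(\frac d{en}\Big)~.
\]
In particular, uniformly in $\mu$ and $n$,
\[
\E[1-\mu(K_n)]=(1+o(1))\,v\Big(\frac d{en}\Big)\qquad\text{as }d\to\infty~.
\]
\end{theorem}
\end{tcolorbox}

The error is relative, so the theorem is informative however small the missing mass is. It also gives the expected number of vertices of $K_{n+1}$, which equals $(n+1)\E[1-\mu(K_n)]$. We do not obtain an explicit rate for $\epsilon_d$.

\medskip\noindent{\bf Example.}
Let $\mu$ be uniform on a fixed polytope and let $n\to\infty$. The formulas of B\'ar\'any and Buchta \cite{BB} and Sch\"utt \cite{Sch} give
\[
\frac{\E[1-\mu(K_n)]}{v(d/(en))}\longrightarrow e\Big(\frac d{d+1}\Big)^{d-1}~.
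\]
This tends to $1$ as $d\to\infty$, as it must. It also shows that $\epsilon_d$ cannot be of smaller order than $1/d$.

\subsubsection*{The B\'ar\'any--Larman theorem is dimension-free}

\begin{tcolorbox}
\begin{corollary}\label{cor:BL}
There are universal constants $c,C>0$ such that, for all $d,n\ge1$ and every log-concave measure on $\R^d$,
\[
c\,v(d/n)\le\E[1-\mu(K_n)]\le C\,v(d/n)~.
\]
\end{corollary}
\end{tcolorbox}

\subsubsection*{The depth of most points can be read from the hull}

\begin{tcolorbox}
\begin{corollary}\label{cor:typical}
Let $X\sim\mu$ be independent of the sample. As $d\to\infty$, uniformly over log-concave measures,
\[
\frac{d}{e\,N(X)\,\ol d(X)}\to1\qquad\text{in probability.}
\]
\end{corollary}
\end{tcolorbox}

This concerns accuracy and not speed, since $N(X)$ is typically exponential in $d$.

The proof goes through a smoothed depth $h$, introduced in Section~\ref{sec:h}. Section~\ref{sec:threshold} shows that $N(x)\sim d/h(x)$ at every point, however shallow. Section~\ref{sec:wet} shows that little mass lies near any one level of $h$. Section~\ref{sec:e} shows that $h\sim e\,\ol d$ on most of every wet part. These facts are combined in Section~\ref{sec:end}. The published results that we use are listed as (A1)--(A7) in the Appendix. Unless stated otherwise, $c,C,C_1,\ldots$ are positive universal constants. All quantities above are affine invariant.

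\section{A smoothed depth}\label{sec:h}

Let $Z$ be standard normal, with distribution function $\Phi$, and put
\[
\psi(t)=\E(t+Z)_+^2~,\qquad w(t)=\E(t+Z)_+~.
\]
Both functions are positive, increasing and log-concave, and are at most $Ce^{-t^2/2}$ for $t\le0$. Moreover $\psi'=2w$, $w'=\Phi$ and $\psi=tw+\Phi\ge t_+^2$. For $X\sim\mu$ and $Y=X-x$, define
\begin{equation}\label{eq:h}
h(x)=\inf_{\theta\in\R^d}\E\,\psi(\ip\theta Y)\le\tfrac12~,\qquad v_h(\delta)=\mu\{h\le\delta\}~.
\end{equation}
The constant $e$ in Theorem~\ref{thm:main} comes from
\begin{equation}\label{eq:e}
\int_\R\psi'(t)e^{-bt}\,dt=\frac{2e^{b^2/2}}{b^2}\ge e\qquad(b>0)~,
\end{equation}
with equality at $b=\sqrt2$.

\begin{lemma}\label{lem:compare}
For every $x$, $\ \ol d(x)/2\le h(x)\le e\,\ol d(x)$.
\end{lemma}

\begin{proof}
The first inequality holds because $\psi\ge1/2$ on $[0,\infty)$. Let $u$ attain the depth $p=\ol d(x)$. If $p=0$, take large multiples of $u$ in \eqref{eq:h}. Otherwise, log-concavity gives $a>0$ with $\PP\{\ip uY\ge t\}\le pe^{-at}$ for all real $t$. Take $\theta=au/\sqrt2$ and use \eqref{eq:e}.
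\end{proof}

Let $\Omega=\{\ol d>0\}$ be the interior of the support, and fix $x\in\Omega$. The objective in \eqref{eq:h} is strictly convex and coercive. Let $\eta$ be its minimizer, and write
\[
V=\ip\eta Y~,\qquad S(t)=\PP\{V\ge t\}~,\qquad h=h(x)~.
\]
Stationarity gives $\E[w(V)Y]=0$, and hence $h=\E\Phi(V)$. Let $\nu$ be the law of $Y$ reweighted by $w(V)/\E w(V)$. It is log-concave and centered.

\begin{lemma}\label{lem:tails}
We have $h/e\le S(0)\le2h$ and $ch\le\E w(V)\le Ch$. For $t\ge0$,
\[
S(-t)\le Che^{Ct}~,\qquad\E[(w+\psi)(V);\,V<-t]\le Che^{-t^2/4}~.
\]
Finally, $\nu\{|V|\le C_1\}\ge0.9$ for a universal constant $C_1\ge1$.
\end{lemma}

\begin{proof}
We have $S(0)\ge\ol d(x)\ge h/e$ and $S(t)\le h/\psi(t)$ for all $t$. Thus $S(-1)\le CS(0)$, and log-concavity of $S$ bounds $S(-t)$. Summing over unit intervals gives the second displayed bound. The bounds on $\E w(V)$ follow, as $w(0)\le w\le C\psi$ on $[0,\infty)$. Last, $\nu\{V<-t\}\le Ce^{-t^2/4}$, and $\nu\{V>t\}\le C/t$ because $tw(t)\le\psi(t)$.
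\end{proof}

\begin{lemma}\label{lem:hess}
The function $G=-\log h$ is smooth and convex on $\Omega$. At $x$, we have $\nabla G=\beta\eta$ with $\sqrt2\le\beta\le C$, and
\[
\nabla^2G+\nabla G\,\nabla G^T\succeq c\,\Cov(\nu)^{-1}~.
\]
In particular, $1/h$ is strictly convex and the level sets of $h$ are $\mu$-null.
\end{lemma}

\begin{proof}
Put $\beta=2\E w(V)/h$, $m=\E[\Phi(V)Y]/h$, $M=\E[\Phi(V)YY^T]/h$ and $|z|_*^2=z^TM^{-1}z$. Since $\Phi(V)/h$ is a probability density, $|m|_*\le1$. Log-concavity of $b\mapsto\E\psi(V+b)$ at $b=0$ gives $\beta^2\ge2$. By the implicit function theorem $\eta$ is smooth in $x$, and differentiation gives $\nabla G=\beta\eta$ and
\[
\nabla^2G[z,z]=(\beta^2-2)\ip\eta z^2+\tfrac12\big|\beta z+2\ip\eta zm\big|_*^2\ge0~.
\]
After adding $\beta^2\ip\eta z^2\ge2\ip\eta z^2$, the right-hand side is at least $\beta^2|z|_*^2/4$.

It remains to see that $M\preceq C\Cov(\nu)$. We have $\Phi(t)\le C(1+|t|)w(t)$, and $\int V^2d\nu\le C$ by Lemma~\ref{lem:tails} and (A1). The claim follows from the Cauchy--Schwarz inequality and the moment bounds in (A1).
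\end{proof}

\section{The time needed to reach a point}\label{sec:threshold}

In this section we show that $h$ determines $N(x)$, uniformly in the depth of $x$.

\begin{theorem}\label{thm:threshold}
For every $\epsilon>0$,
\[
\sup_\mu\ \sup_{x\in\Omega}\ \PP\left\{\left|\frac{N(x)h(x)}d-1\right|>\epsilon\right\}\to0\qquad\text{as }d\to\infty~.
\]
\end{theorem}

It suffices to treat an arbitrary sequence of pairs $(\mu,x)$ indexed by $d$. We write $a\lesssim b$ if $a\le d^{o(1)}b$, and $a\approx b$ if $|a-b|\le d^{-c}$ for some $c>0$ and all large $d$. An event holds with high probability if its probability tends to $1$. We first treat depths of size $d^{-o(1)}$ and then remove this restriction.

\subsection{A least squares problem}\label{sec:loo}

In this subsection and the next, $\mu$ is isotropic and $p=\ol d(x)$ satisfies $1/p\lesssim1$. Chebyshev's inequality gives $|x|\le p^{-1/2}$. By (A1), $\PP\{\ip uY\ge p/2\}\ge p/2$ for every unit vector $u$, so $|\eta|^2\le4/p^3$.

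Let $n=\alpha d$ with $1\le\alpha\lesssim1$, and let $\lambda$ satisfy $1\le1/\lambda\lesssim1$. Let $\bY$ be the matrix with rows $Y_i=X_i-x$. On the event in (A5), with $k=\lfloor cd/\log^2(C\alpha)\rfloor$,
\begin{equation}\label{eq:rip}
\|\bY\|\le\sqrt{2d\lceil n/k\rceil}+|x|\sqrt n~,\qquad
|b|\le\frac{C|\sum_ib_iX_i|}{\sqrt d}+\frac{C\|b\|_1}{\sqrt k}\quad(b\in\R^n)~.
\end{equation}
Both bounds follow by splitting $b$ into blocks $b^0,b^1,\ldots$ of $k$ coordinates, in decreasing order of magnitude, so that $\sum_{j\ge1}|b^j|\le\|b\|_1/\sqrt k$. Using the Hilbert--Schmidt norm off this event, we also get $\E\|\bY\|^2\lesssim d$.

Let $A_1,\ldots,A_n$ be uniform on $[1,2]$ and independent of each other and of the sample. Let $\hat\theta$ minimize
\[
\mathcal E(\theta)=\frac12\sum_{i=1}^n(A_i+\ip\theta{Y_i})_+^2+\frac{\lambda d}2|\theta|^2~,
\]
and put $r_i=(A_i+\ip{\hat\theta}{Y_i})_+$. Then
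\begin{equation}\label{eq:stat}
\bY^Tr+\lambda d\,\hat\theta=0~,\qquad|r|^2+\lambda d|\hat\theta|^2\le4n~.
\end{equation}

\begin{lemma}\label{lem:lip}
Let $\theta$ minimize $\mathcal E+\ip y\cdot$ for a fixed $y\in\R^d$, and let $r$ be the corresponding residuals. Then $(r,\sqrt d\,\theta)$ is a Lipschitz function of $(A_i,Y_i)_{i\le n}$, with constant $\lesssim1+|y|/d$.
\end{lemma}

\begin{proof}
Comparison with the origin gives $|r|^2+\lambda d|\theta|^2\lesssim d+|y|^2/d$. Take a second data set, with solution $(r',\theta')$, and write $\Delta$ for differences. We have $(\Delta r_i)^2\le\Delta r_i\,\Delta(A_i+\ip\theta{Y_i})$. Together with the two stationarity equations, this gives
\[
|\Delta r|^2+\lambda d|\Delta\theta|^2\le\ip{\Delta r}{\Delta A+(\Delta\bY)\theta'}-\ip{r'}{(\Delta\bY)\Delta\theta}~.
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Let $\mathcal E^-$ be the objective without its $n$-th term, and let $\theta^-$ be its minimizer. Set
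\[
(A,Y)=(A_n,Y_n)~,\qquad m=\E\theta^-~,\qquad s^2=\E|\theta^--m|^2~.
\]
By Lemma~\ref{lem:lip} and (A3), $\theta^-$ satisfies a Poincar\'e inequality with constant $\lesssim1/d$. In particular $\E\ip{\theta^--m}x^2\approx0$. Lemma~\ref{lem:clt} in the Appendix therefore provides a standard normal $Z$, independent of $(A,Y)$, such that
\begin{equation}\label{eq:couple}
\E\big(\ip{\theta^--m}Y-sZ\big)^2\approx0~.
\end{equation}

\begin{proposition}\label{prop:state}
Let $W=A+\ip mY+sZ$. There is a number $q\in(0,1/\lambda]$ such that $\E(r_n-W_+/(1+q))^2\approx0$ and, with $\tau=q/(1+q)$ and $\gamma=\lambda q$,
\begin{equation}\label{eq:state}
\alpha\tau\,\E[W_+Y]\approx-\gamma m~,\qquad
\alpha\tau\,\PP\{W>0\}\approx1-\gamma~,\qquad
\alpha\tau^2\,\E W_+^2\approx s^2~.
\end{equation}
\end{proposition}

\begin{proof}
Let $\theta^-(y)$ minimize $\mathcal E^-+\ip y\cdot$. This map is $1/(\lambda d)$-Lipschitz. For almost every $y$ its derivative is $-H(\theta^-(y))^{-1}$, where
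\[
H(\theta)=\lambda dI+\sum_{i<n}\mathbf 1_{\{A_i+\ip\theta{Y_i}>0\}}Y_iY_i^T~.
\]
Write $H=H(\theta^-)$, $q=\E\tr H^{-1}$ and $Q(t)=\ip Y{\theta^--\theta^-(tY)}$. The function $Q$ is nondecreasing and $Q(0)=0$.

\emph{Step 1: the Hessian is stable.} Let $\xi_i=A_i+\ip{\theta^-}{Y_i}$, and let $\xi_i'$ be the same expression for the minimizer that also omits the $i$-th term. The two minimizers differ by at most $|\xi_i||Y_i|/(\lambda d)$, so $|\xi_i'|\le|\xi_i|(1+|Y_i|^2/(\lambda d))$. Integrating over $A_i$ gives $\PP\{|\xi_i|\le t\}\lesssim t$.

For all $0<t\le d^{1/8}$, the rank of $H(\theta^-(tY))-H$ is at most the number of sign changes, and hence at most
\begin{equation}\label{eq:rank}
\#\{i<n:|\xi_i|\le d^{-1/4}\}+d^{1/2}\|\bY^-\|^2\,\frac{d^{1/4}|Y|^2}{(\lambda d)^2}~,
\end{equation}
where $\bY^-$ omits the last row. The expectation of \eqref{eq:rank} is $\lesssim d^{3/4}$. Therefore
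\[
\E\|H(\theta^-(tY))^{-1}-H^{-1}\|_{HS}^2\lesssim d^{-5/4}~.
\]

\emph{Step 2: $Q$ is nearly linear.} Condition on the first $n-1$ observations and apply (A3) to the coordinates of
\[
R(y)=(\theta^--\theta^-(ty))/t-H^{-1}y~.
\]
By Step 1, $\E|R(Y)-\E_YR|^2\lesssim d^{-5/4}$. Also $|\E_YR|\lesssim d^{-1/2}$, so $\E|\ip Y{R(Y)}|\lesssim d^{-1/8}$. Another use of (A3) gives $\E|Y^TH^{-1}Y-\tr H^{-1}|\lesssim d^{-1/2}$. Thus
\[
\E|Q(t)/t-\tr H^{-1}|\lesssim d^{-1/8}\qquad(0<t\le d^{1/8})~.
\]
Now take $t=d^{1/8}$ and condition on $Y$ instead. By Lemma~\ref{lem:lip} and (A3), $Q(t)/t$ is within $d^{-1/8+o(1)}$ of $\E[Q(t)/t\mid Y]$ in $L^1$. Since $H$ is independent of $Y$, it follows that $\E|\tr H^{-1}-q|\lesssim d^{-1/8}$. Hence
\begin{equation}\label{eq:Q}
\E|Q(t)-qt|\lesssim t\,d^{-1/8}\qquad(0<t\le d^{1/8})~.
\end{equation}

\emph{Step 3: the last residual.} Let $\xi=\ip{\theta^-}Y$, and let $r(a)$ be the value of $r_n$ when $A_n=a$. Since $\hat\theta=\theta^-(r_nY)$, we have $r(a)+Q(r(a))=(a+\xi)_+$. Put $\tilde r(a)=(a+\xi)_+/(1+q)$. For $t$ between $r(a)$ and $\tilde r(a)$, monotonicity gives $|Q(t)-qt|\ge|r(a)-\tilde r(a)|$. So
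\[
|r(a)-\tilde r(a)|^2\le\int_0^{(a+\xi)_+}|Q(t)-qt|\,dt~.
\]
Use this bound and \eqref{eq:Q} when $\xi\le d^{1/20}$, and use $\E\xi^4\lesssim1$ otherwise. We get $\E|r(a)-\tilde r(a)|^2\approx0$, uniformly in $a\in[1,2]$. With \eqref{eq:couple}, this proves the claim about $r_n$.

\emph{Step 4: the equations.} The first equation follows by taking expectations in \eqref{eq:stat}, using exchangeability and $\E|\hat\theta-\theta^-|^2\approx0$.

As in Step 1, almost surely no $A_i+\ip{\hat\theta}{Y_i}$ vanishes. With $\hat H=\nabla^2\mathcal E(\hat\theta)$,
\[
\sum_i\frac{\partial r_i}{\partial A_i}=\sum_{i:\,r_i>0}\big(1-Y_i^T\hat H^{-1}Y_i\big)=\#\{i:r_i>0\}-d+\lambda d\tr\hat H^{-1}~.
\]
The left-hand side has expectation $n\E[r(2)-r(1)]$. Moreover,
\[
\PP\{r_n>0\}=\E[(2+\xi)_+-(1+\xi)_+]\approx\PP\{W>0\}~,
\]
so $\E[r(2)-r(1)]\approx\PP\{W>0\}/(1+q)$ by Step 3. The rank bound \eqref{eq:rank} gives $\E\tr\hat H^{-1}\approx q$. This proves the second equation.

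Finally, the inner product of \eqref{eq:stat} with $\hat\theta$ gives $\alpha\E[r_n(A-r_n)]\approx\lambda(|m|^2+s^2)$. Gaussian integration by parts gives
\[
\E[AW_+]=\E W_+^2-\ip m{\E[W_+Y]}-s^2\PP\{W>0\}~.
\]
Replace $r_n$ by $W_+/(1+q)$, multiply by $q$ and use the first two equations. This yields the third.
\end{proof}

The second equation gives $(\alpha+1)q\ge1/2$. Also $\E W_+^2\ge p/2$. Hence $1/q$, $1/\tau$ and $1/s$ are all $\lesssim1$. Since $A\ge0$, the third equation implies
\begin{equation}\label{eq:key}
\alpha\tau^2h\le\alpha\tau^2\,\E\psi(\ip{m/s}Y)\le1+d^{-c}~.
\end{equation}

\subsection{Points that are not too shallow}

\begin{proposition}\label{prop:above}
Fix $\epsilon>0$. If $p$ is bounded away from $0$ and $n=\lceil(1+\epsilon)d/h\rceil$, then $x\in K_n$ with high probability.
\end{proposition}

\begin{proof}
Constants here may depend on $\epsilon$ and on the lower bound for $p$. Take $\lambda=1/\log d$. By \eqref{eq:key}, $\tau^2\le(1+o(1))/(1+\epsilon)$. So $q$ is bounded, $\gamma\to0$, and $\alpha\PP\{W>0\}\ge\sqrt{1+\epsilon}-o(1)$. As $\PP\{0<W\le t\}\le t$, there are constants $\epsilon_1,\rho>0$ with $\alpha\PP\{W_+/(1+q)\ge2\rho\}\ge1+3\epsilon_1$.

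Choose a Lipschitz function $\chi$ between the indicators of $[2\rho,\infty)$ and $[\rho,\infty)$. By Lemma~\ref{lem:lip} and (A3), the variance of $d^{-1}\sum_i\chi(r_i)$ tends to $0$. Thus, with high probability, $r_i\ge\rho$ for at least $(1+2\epsilon_1)d$ indices, and $\|\bY\|\le C\sqrt d$ by \eqref{eq:rip}.

Suppose also that $x\notin K_n$. Then some unit vector $u$ has $\ip u{Y_i}\le0$ for all $i$, and \eqref{eq:stat} gives
\[
\sum_ir_i|\ip u{Y_i}|=\lambda d\ip u{\hat\theta}\le2d\sqrt{\alpha\lambda}=o(d)~.
\]
Fix $t\in(0,1)$ and a $t$-net of the sphere with at most $(3/t)^d$ points. The net point $u'$ nearest to $u$ satisfies $|\ip{u'}{Y_i}|\le C't$ for at least $(1+\epsilon_1)d$ indices, where $C'$ does not depend on $t$. By (A1), such a net point exists with probability at most $(3/t)^d2^n(2C't)^{(1+\epsilon_1)d}$. This tends to $0$ if $t$ is small enough.
\end{proof}

\begin{proposition}\label{prop:below}
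Let $L=(\log d)^{3/4}$ and $\lambda=\exp(-(\log d)^{4/5})$. Suppose that $p\ge e^{-O(L)}$ and $n=\lfloor(1-e^{-L})d/h\rfloor$. Then, for large $d$,
\[
\E\psi(\ip{m/s}Y)\le(1+4e^{-L})h~.
\]
With high probability, there is $\tilde\theta$ with $|\tilde\theta-\theta^-/s|\le\sqrt\lambda$ and $\ip{\tilde\theta}{Y_i}<0$ for all $i\le n$.
\end{proposition}

\begin{proof}
The function $J(m',s')=(\alpha\E(A+\ip{m'}Y+s'Z)_+^2)^{1/2}$ is convex. For $t=6\sqrt\alpha\,e^L$,
\[
J(t\eta,t)\le t\sqrt{\alpha h}+2\sqrt\alpha\le t-1~.
\]
By \eqref{eq:state}, $J(m,s)\approx s/\tau\ge s$ and $\nabla J(m,s)\approx(-\gamma m/s,\,1-\gamma)$. The tangent inequality at $(m,s)$ therefore gives
\[
\frac s2\le\gamma\big[t(s+\ip m\eta)-s^2-|m|^2\big]\le\frac{\gamma t^2(1+|\eta|^2)}4~.
\]
So $s/q\le\lambda e^{O(L)}$, and
\[
\frac{\E|r|^2}d\approx\frac{\alpha\E W_+^2}{(1+q)^2}\approx\frac{s^2}{q^2}\le\lambda^2e^{O(L)}~.
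\]
Since $\E W_+^2\ge p/2$, we get $1-\tau\le\lambda e^{O(L)}=o(e^{-L})$ and $s^2\ge p/4$. The first claim follows from \eqref{eq:key}.

With high probability, $|r|\le\lambda^{3/4}\sqrt d$ and \eqref{eq:rip} holds. Every probability vector $b$ then satisfies
\[
\ip br\le C\lambda^{3/4}\big(|\bY^Tb|+|x|+\sqrt{d/k}\big)\le C\lambda^{3/4}|\bY^Tb|+\tfrac12~.
\]
By the minimax theorem, there is $\zeta$ with $|\zeta|\le C\lambda^{3/4}$ and $r_i+\ip\zeta{Y_i}\le1/2$ for all $i$. As $\ip{\hat\theta}{Y_i}\le r_i-1$, the vector $\tilde\theta=(\hat\theta+\zeta)/s$ has the required properties with high probability.
\end{proof}

\subsection{Points of arbitrary depth}

Now let $x\in\Omega$ be arbitrary. We condition on a halfspace $\{V\ge-L\}$, in which $x$ is no longer very shallow.

\begin{lemma}\label{lem:trunc}
Let $L\ge C$, $\theta\in\R^d$ and $\varsigma^2=\int\ip{\theta-\eta}y^2\,d\nu(y)$. Then
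\[
\E[\psi(\ip\theta Y);\,V\ge-L]\ge h\big(1-Ce^{-L^2/4}+c\min(\varsigma,\varsigma^2)\big)~.
\]
\end{lemma}

\begin{proof}
Put $U=\ip{\theta-\eta}Y$. Since $\psi''$ is positive and continuous,
\[
\psi(V+U)\ge\psi(V)+2w(V)U+c\min(|U|,U^2)\mathbf 1_{\{|V|\le C_1\}}~.
\]
Integrate over $\{V\ge-L\}$ and use Lemma~\ref{lem:tails}. The first term gives at least $h-Che^{-L^2/4}$. Because $\nu$ is centered, the second gives at least $-Ch\varsigma e^{-L^2/8}$. The third gives at least $ch\min(\varsigma,\varsigma^2)$, since $\nu\{|U|\ge\varsigma/4,\ |V|\le C_1\}\ge0.4$ by (A1) and the law of $Y$ dominates $ch\nu$ on $\{|V|\le C_1\}$. The second term is absorbed by the other two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $\mu_L$ be $\mu$ conditioned on $V\ge-L$, and let $h_L$ be the smoothed depth of $x$ for $\mu_L$. Call a sample point \emph{near} if $V\ge-L$, and \emph{far} otherwise. By Lemma~\ref{lem:trunc},
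\begin{equation}\label{eq:hL}
(1-Ce^{-L^2/4})\,h\le S(-L)\,h_L\le h~.
\end{equation}
By Lemmas~\ref{lem:compare} and~\ref{lem:tails}, the depth of $x$ for $\mu_L$ is at least $e^{-CL}$.

\emph{Upper bound.} Take $L$ to be a large constant depending on $\epsilon$. By \eqref{eq:hL}, with high probability at least $\lceil(1+\epsilon/2)d/h_L\rceil$ of the first $\lfloor(1+\epsilon)d/h\rfloor$ points are near. Proposition~\ref{prop:above} applies to $\mu_L$.

\emph{Lower bound.} Let $n=\lfloor(1-\epsilon)d/h\rfloor$ and $L=(\log d)^{3/4}$, and choose coordinates in which $\mu_L$ is isotropic. Generate the labels, the near points and the far points from three independent sequences. With high probability there are at most $n_0=\lfloor(1-e^{-L})d/h_L\rfloor$ near points. Apply Proposition~\ref{prop:below} to the first $n_0$ terms of the near sequence. It remains to show that $\tilde\theta$ also separates $x$ from all far points.

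Given $\tilde\theta$, consider
\[
D(t)=\PP_Y\big\{\ip{\tilde\theta}Y\ge0,\ |V+t|\le C_1\big\}~,
\]
where $Y=X-x$ and $X\sim\mu$. This function is log-concave. We have $D(0)\le Ch$ by Lemma~\ref{lem:tails}. Also $D(0)\ge ch$, because $\nu\{\ip{\tilde\theta}y\ge0\}\ge1/e$.

Let $M=(\log d)^{1/3}$. On the event defining $D(M)$, at least one of the following holds:
\[
\ip{m/s-\eta}Y\ge1~,\qquad\ip{\tilde\theta-\theta^-/s}Y\ge1~,\qquad\ip{\theta^--m}Y/s\ge M-C_1-2~.
\]
We bound the three contributions in turn.
\begin{itemize}
\item Proposition~\ref{prop:below}, \eqref{eq:hL} and Lemma~\ref{lem:trunc} give $\int\ip{m/s-\eta}y^2d\nu\le Ce^{-L}$. On the slab $|V+M|\le C_1$ we have $w(V)\ge e^{-M^2}$. So the first contribution is at most $Che^{M^2-L}$.
\item By Chebyshev's inequality under $\mu_L$, the second is at most $he^{O(L)}\lambda$.
\item By \eqref{eq:couple} and Lemma~\ref{lem:tails}, the expectation of the third is at most
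\[
Che^{CM}\Phi(-M+C_1+3)+he^{O(L)}d^{-c}\le he^{-M^2/3}~.
\]
\end{itemize}
Hence $D(M)\le he^{-M^2/4}$ with high probability. Log-concavity then gives $D(t)\le Che^{-Mt/5}$ for all $t\ge M$. Summing over $t=L,L+1,\ldots$, the conditional expected number of far points with $\ip{\tilde\theta}{Y_i}\ge0$ is at most
\[
Cnh\,e^{-ML/5}\le Cd\exp\big(-(\log d)^{13/12}/5\big)\to0~.\qedhere
\]
\end{proof}

\section{The wet part grows regularly}\label{sec:wet}

To integrate Theorem~\ref{thm:threshold} with a small relative error, we must rule out a concentration of mass near one level of $h$.

\begin{theorem}\label{thm:wet}
There are universal constants $k,C$ such that, for $d\ge2$, $\delta>0$ and $\epsilon\in(0,1)$,
\begin{align}
\int\min\{1,(\delta/h)^k\}\,d\mu&\le C\,v_h(\delta)~,\label{eq:growth}\\
v_h(e^\epsilon\delta)-v_h(\delta)&\le C(\epsilon+e^{-d/2})\,v_h(\delta)~.\label{eq:window}
\end{align}
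In particular, $v_h(t\delta)\le Ct^kv_h(\delta)$ and $v(t\delta)\le Ct^kv(\delta)$ for $t\ge1$.
\end{theorem}

The idea is to push mass outward by a map $T$. The slicing theorem shows that a loss of density is paid for by a gain in volume. Convexity along the segment from $x$ to $T(x)$, as in McCann's displacement interpolation \cite{McC}, turns this into a bound on a divergence.

\begin{proof}
We may assume that $\delta<1/2$. Normalize $G=\log(\delta/h)$, and consider points $x$ with $G(x)\le1$. Apply (A4) to $\mu$ conditioned on $\{V\ge0\}$, a set of measure at least $h(x)/e$. For a suitable $C_2$, the convex body $B=\{\ol d\ge\delta e^{-C_2d}\}$ then satisfies
\begin{equation}\label{eq:wall}
\PP\{X\in B,\ V\ge0\}\ge h(x)e^{-Cd}~.
\end{equation}
Let $\Lambda_B(\theta)=\log\int_Be^{\ip\theta y}d\mu(y)$. For a large constant $\lambda$, define
\[
T(x)=\nabla\Lambda_B(\lambda\nabla G(x))~,\qquad P=\ip{\nabla G(x)}{T(x)-x}~,\qquad\Delta=\log\frac{f(x)}{f(T(x))}~.
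\]
Thus $T(x)$ is the barycenter of the log-concave probability measure $\pi$ proportional to $e^{\lambda\beta V}\mu|_B$. Let $\Sigma$ be its covariance. Until $\lambda$ is fixed, constants do not depend on it.

\emph{Bounds on $P$.} By \eqref{eq:wall} and Lemma~\ref{lem:tails}, $\pi\{\beta V\le-Cd\}\le1/10$ for large $\lambda$. Under $\pi$, the variable $\beta V$ has mean $P$ and variance $\varsigma^2=\Sigma[\nabla G,\nabla G]$. By (A1), it lies below $P-\varsigma/10$ with probability greater than $1/10$. Together with the convexity of $G$ and $T(x)\in B$, this gives
\begin{equation}\label{eq:P}
-Cd+\varsigma/10\le P\le Cd-G(x)~.
\end{equation}

\emph{The Jacobian.} The matrix $DT=\lambda\Sigma\nabla^2G$ has nonnegative eigenvalues. By \eqref{eq:wall}, the density of $\pi$ at $T(x)$ is at most $e^{\lambda P+Cd}f(T(x))/h(x)$. The density of $\nu$ at $0$ is at least $cf(x)/h(x)$. So (A2) and Lemma~\ref{lem:hess} give
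\[
\det\Sigma\cdot\det\big(\nabla^2G+\nabla G\,\nabla G^T\big)\ge e^{-Cd-2\lambda P+2\Delta}~.
\]
The determinant formula for rank-one updates shows that
\[
(1+\lambda\varsigma^2)\det(I+DT)\ge\det\big(I+\lambda\Sigma(\nabla^2G+\nabla G\,\nabla G^T)\big)\ge\lambda^de^{-Cd-2\lambda P+2\Delta}~.
\]
By \eqref{eq:P}, $\log(1+\lambda\varsigma^2)\le\log\lambda+P+Cd$. As $d\ge2$, we can now fix a universal $\lambda$ such that, with $k=\lambda+1/2$,
\begin{equation}\label{eq:jac}
\ell:=\log\det(I+DT)\ge\max\{0,\ 8d-2kP+2\Delta\}~.
\end{equation}

\emph{Proof of \eqref{eq:growth}.} We have $\tr DT\ge\ell\ge\ell/2$. Concavity of $\log f$ gives $\ip{\nabla\log f(x)}{T(x)-x}\ge-\Delta$ almost everywhere. Therefore
\[
\mathrm{div}\big(f(x)(T(x)-x)\big)\ge(d-kP)f(x)~.
\]
The set $\{G\le1\}$ is compact in $\Omega$, where $f$ is locally Lipschitz. Integration by parts shows that, for every Lipschitz $\chi\ge0$ vanishing on $[1,\infty)$,
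\begin{equation}\label{eq:ibp}
d\int\chi(G)\,d\mu\le\int(k\chi-\chi')(G)\,P\,d\mu~.
\end{equation}
Take $\chi(t)=e^{kt}$ for $t\le0$ and $\chi(t)=(1-t)_+$ for $t\ge0$. The integrand on the right vanishes on $\{G<0\}$, and is at most $Cd$ on $\{G>0\}$ by \eqref{eq:P}. This proves \eqref{eq:growth}. The bounds on $v_h(t\delta)$ and $v(t\delta)$ follow, the latter by Lemma~\ref{lem:compare}.

\emph{Proof of \eqref{eq:window}.} The map $T'(x)=(x+T(x))/2$ is injective. Indeed, suppose that $T'(x)=T'(y)$ and take the inner product with $\nabla G(x)-\nabla G(y)$. Convexity of $G$ and strict convexity of $\Lambda_B$ force $\nabla G(x)=\nabla G(y)$. Then $T(x)=T(y)$, and so $x=y$.

By \eqref{eq:jac} and log-concavity,
\[
f(T'(x))\det DT'(x)\ge f(x)e^{-\Delta/2-d+\ell/4}\ge f(x)e^{d-kP/2}~.
\]
Also $G(T'(x))\ge G(x)+P/2$. Changing variables in \eqref{eq:growth}, we obtain
\[
\int_{|G|\le1}e^{d-kP_+/2}\,d\mu\le Cv_h(\delta)~,
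\qquad\text{so}\qquad
\mu\{|G|\le1,\ P\le d/k\}\le Ce^{-d/2}v_h(\delta)~.
\]
Now use \eqref{eq:ibp} with the function $\chi$ that rises linearly from $0$ to $1$ on $[-\epsilon,0]$ and falls linearly to $0$ on $[0,1]$. By \eqref{eq:P} and \eqref{eq:growth},
\[
\int_{-\epsilon<G<0}P\,d\mu\le C\epsilon d\,v_h(\delta)~.
\]
Here $P\ge-Cd$ everywhere, and $P>d/k$ outside a set of measure $Ce^{-d/2}v_h(\delta)$. This proves \eqref{eq:window}.
\end{proof}

\section{The smoothed depth of typical points}\label{sec:e}

In this section we show that the upper bound in Lemma~\ref{lem:compare} is nearly attained on most of every wet part.

\begin{theorem}\label{thm:e}
For every $\epsilon>0$ there are $c_\epsilon,d_\epsilon>0$ such that, for $d\ge d_\epsilon$ and all $\delta>0$,
\[
\mu\big\{h\le\delta,\ h<e^{1-\epsilon}\,\ol d\big\}\le e^{-c_\epsilon d}\,v_h(\delta)~.
\]
\end{theorem}

Let $\Lambda(\theta)=\log\E e^{\ip\theta X}$, and let $\mu_\theta$ be the probability measure proportional to $e^{\ip\theta y}\mu(dy)$. Each $\mu_\theta$ is log-concave and so has exponential moments. Hence the domain of $\Lambda$ is open, and $\nabla\Lambda$ is a diffeomorphism from it onto $\Omega$. For $x=\nabla\Lambda(\theta)$, put
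\[
|z|_\theta^2=\nabla^2\Lambda(\theta)[z,z]~,\qquad\sigma=|\theta|_\theta~.
\]
We regard $\sigma$ as a function of either $\theta$ or $x$. By \emph{local coordinates} we mean affine coordinates in which $x=0$ and $\mu_\theta$ is isotropic. The theorem follows at once from the next two lemmas.

\begin{lemma}\label{lem:local}
In local coordinates, for $|y|\le1/18$,
\begin{equation}\label{eq:local}
c\,e^{-\ip\theta y}\le\ol d(y)/\ol d(0)\le Ce^{-\ip\theta y}~.
\end{equation}
For every $\epsilon>0$ there is $\sigma_0=\sigma_0(\epsilon)$ such that $\sigma\ge\sigma_0$ implies $h(x)\ge e^{1-\epsilon}\ol d(x)$.
\end{lemma}

\begin{proof}
Write $\mu(dz)=a\,e^{-\ip\theta z}\mu_\theta(dz)$. By (A1), the set $\{\ip\theta{z-y}\ge0\}$ has $\mu$-measure at most $ae^{-\ip\theta y}\min(1,1/\sigma)$. Conversely, take any halfspace with $y$ on its boundary, and project onto a plane containing its normal and $\theta$. By (A1) and (A2), the projected density of $\mu_\theta$ is at least $c$ on the disc of radius $1/9$. The projection of
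\[
\{z:|z-y|\le1/18,\ |\ip\theta{z-y}|\le1\}
\]
has area at least $c/(1+\sigma)$, and half of it lies in the halfspace. So $\ol d(y)$ is within universal factors of $ae^{-\ip\theta y}/(1+\sigma)$. This proves \eqref{eq:local}.

Now let $\sigma$ be large and put $b=\ip\eta\theta/\sigma^2$. For $|t|\le\sigma/18$,
\[
S(bt)\ge\ol d(t\theta/\sigma^2)\ge cS(0)e^{-t}~.
\]
The function $\log(e^tS(bt)/S(0))$ is concave, vanishes at $0$, and is at least $-C$ on this interval. Hence
\[
S(bt)\ge S(0)e^{-t-C|t|/\sigma}\qquad(|t|\le\sigma/18)~.
\]
At $t=-\sigma/18$, comparison with Lemma~\ref{lem:tails} gives $b\ge c$. At $t=1$, the inequality $b^2S(b)\le h\le eS(0)$ gives $b\le C$. Therefore
\[
h=\int\psi'(t)S(t)\,dt\ge S(0)\int_{|t|\le c\sigma}\psi'(t)e^{-t/b-C|t|/\sigma}\,dt~.
\]
As $\sigma\to\infty$, the last integral converges, uniformly in $b\in[c,C]$, to a number that is at least $e$ by \eqref{eq:e}. Finally, $S(0)\ge\ol d(x)$.
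\end{proof}

\begin{lemma}\label{lem:rare}
For each $\sigma_0$ there is $c'>0$ such that, for all large $d$, uniformly in $\mu$ and $\delta$,
\[
\mu\{h\le\delta,\ \sigma\le\sigma_0\}\le e^{-c'd}v_h(\delta)~.
\]
\end{lemma}

We take one step of the Dikin walk for the Hessian metric of $\Lambda$; see \cite{BE,LLV} for this geometry. The step almost always increases $\sigma$, and yet it is nearly reversible for $\mu$. This is possible only if small values of $\sigma$ are rare.

\begin{proof}
Constants here may depend on $\sigma_0$, but not on the small fixed radius $\rho$ chosen at the end. The derivatives $\kappa_j=\nabla^j\Lambda(\theta)$, $j\ge2$, are the cumulants of $\mu_\theta$. By (A1), $|\kappa_j[z_1,\ldots,z_j]|\le C_j\prod_i|z_i|_\theta$. So, for small $\rho$, the ellipsoid $B_\theta(\rho)=\{\theta':|\theta'-\theta|_\theta\le\rho\}$ lies in the domain of $\Lambda$, and the local norms on it agree within a factor $2$.

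Work in local coordinates, with $Y\sim\mu_\theta$. For a symmetric matrix $M$, (A3) gives $\Var(Y^TMY)\le C\log d\,\|M\|_{HS}^2$. Consequently,
\begin{equation}\label{eq:cum}
|\kappa_3[u,M]|\le C\sqrt{\log d}\,|u|\,\|M\|_{HS}~,\qquad|\kappa_4[u,u,I]|\le C\sqrt{d\log d}\,|u|^2~.
\end{equation}
The derivative of $\log\det\nabla^2\Lambda$ in direction $u$ is $\kappa_3[u,I]$. So this function varies by $o(d)$ on $B_\theta(\rho)$.

Assume that $\sigma(\theta)\le\sigma_0+1$, and let $\theta'=\theta+z$ be uniform on $B_\theta(\rho)$. Then $z^TMz$ has mean $\rho^2\tr M/(d+2)$ and variance at most $C\|M\|_{HS}^2/d^2$. By \eqref{eq:cum}, the quantities
\[
|z|-\rho~,\qquad\ip{\nabla\sigma^2}z~,\qquad\kappa_3[z,z,\cdot]~,\qquad\kappa_4[\theta,\theta,z,z]
\]
all tend to $0$ in probability. So does $\kappa_4[z,z,z,z]=\E_Y\ip zY^4-3|z|^4$, by (A6) and the moment bounds in (A1). These limits are uniform in $\mu$ and $\theta$.

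\emph{The step increases $\sigma$.} Taylor's formula gives
\[
\sigma^2(\theta')-\sigma^2(\theta)=\ip{\nabla\sigma^2}z+|z|^2+2\kappa_3[\theta,z,z]+\tfrac12\kappa_4[\theta,\theta,z,z]+O(\rho^3)~.
\]
For small $\rho$, this exceeds $\rho^2/2$ with high probability. Since $\sigma^2$ is $C$-Lipschitz on $B_\theta(\rho)$, concentration on the Euclidean ball yields, for large $d$,
\begin{equation}\label{eq:down}
\PP\{\sigma(\theta')\le\sigma(\theta)\}\le2e^{-c\rho^2d}~.
\end{equation}

\emph{The step is nearly reversible.} With high probability,
\[
|z|_{\theta'}^2=|z|^2+\kappa_3[z,z,z]+\tfrac12\kappa_4[z,z,z,z]+O(\rho^5)\le\rho'^2~,\qquad\rho'=\rho(1+C\rho^3)~,
\]
and $x'=\nabla\Lambda(\theta')$ satisfies $|x'-z|\le C\rho^3$.

Let $\bar Y$ be the average of $j=\lceil\sqrt d\rceil$ independent copies of $Y$, and let $t=\rho\sqrt{j/d}$. By (A6), we can couple $\bar Y$ with $z$ so that $|z-t\bar Y|\to0$ in probability. Let $g$ be the density of $\mu_\theta$ and put $U=\log(g(0)/g)$. This function is convex, and (A2) gives $U\ge-d$ and $\E U(\bar Y)\le d$. By convexity and (A1), with high probability,
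\[
U(x')\le tU(\bar Y)+\tfrac12U\big(2(x'-t\bar Y)\big)\le C\rho^3d~.
\]
Since $|\ip\theta{x'}|\le C$, it follows that $f(x')\ge e^{-C\rho^3d}f(x)$.

\emph{Double counting.} In the variable $\theta$, the measure $\mu$ has density $\omega(\theta)=f(\nabla\Lambda(\theta))\det\nabla^2\Lambda(\theta)$. Let $\mathcal B=\{h\le\delta,\ \sigma\le\sigma_0\}$. Let $\mathcal P$ be the set of pairs $(\theta,\theta')$ such that
\[
x\in\mathcal B~,\quad\theta'\in B_\theta(\rho)~,\quad\theta\in B_{\theta'}(\rho')~,\quad\sigma(\theta)\le\sigma(\theta')~,\quad f(x')\ge e^{-C\rho^3d}f(x)~.
\]
For each $x\in\mathcal B$, at least half of $B_\theta(\rho)$ qualifies. Every qualifying pair has $\sigma(\theta')\le\sigma_0+1$, and $h(x')\le C\delta$ by \eqref{eq:local}. Applying \eqref{eq:down} at $\theta'$ with radius $\rho'$, we obtain
\begin{align*}
\frac{\mu(\mathcal B)}2&\le\iint_{\mathcal P}\frac{\omega(\theta)}{\vol B_\theta(\rho)}\,d\theta\,d\theta'
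\le e^{C\rho^3d}\iint_{\mathcal P}\frac{\omega(\theta')}{\vol B_{\theta'}(\rho')}\,d\theta\,d\theta'\\
&\le2e^{C\rho^3d-c\rho^2d}\,v_h(C\delta)~.
\end{align*}
Choose $\rho$ so small that $C\rho\le c/2$, and use Theorem~\ref{thm:wet}.
\end{proof}

\section{From single points to the whole hull}\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta=d/n$ and fix $\epsilon\in(0,1)$. Iterating (A7) from sample size $2d/\ol d(x)$ gives $\PP\{x\notin K_n\}\le\exp(d-n\ol d(x)/2)$. By Lemma~\ref{lem:compare}, if $h(x)\ge12\delta$, then
\begin{equation}\label{eq:deep}
\PP\{x\notin K_n\}\le e^{-dh(x)/(12\delta)}\le Ce^{-d/2}(\delta/h(x))^k~.
\end{equation}
If $|\log(h(x)/\delta)|>\epsilon$, Theorem~\ref{thm:threshold} shows that $x$ belongs to $K_n\triangle\{h>\delta\}$ with probability $o(1)$, uniformly. Integrating and using Theorem~\ref{thm:wet},
\begin{align*}
\E\mu\big(K_n\triangle\{h>\delta\}\big)&\le v_h(e^\epsilon\delta)-v_h(e^{-\epsilon}\delta)+o(1)v_h(12\delta)+Ce^{-d/2}v_h(\delta)\\
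&\le(C\epsilon+o(1))\,v_h(\delta)~.
\end{align*}
Next, $\{h>\delta\}\subset F_{\delta/e}$ by Lemma~\ref{lem:compare}. A point in the difference has $h\le\delta$, and either $h>e^{-\epsilon}\delta$ or $h<e^{1-\epsilon}\ol d$. By Theorems~\ref{thm:wet} and~\ref{thm:e}, the difference has measure
\[
v_h(\delta)-v(\delta/e)\le(C\epsilon+o(1))\,v_h(\delta)~.
\]
All estimates are uniform in $\mu$ and $n$, and $\epsilon$ is arbitrary. This proves the theorem for large $d$. In each remaining dimension $d\ge2$, a finite $\epsilon_d$ exists by \eqref{eq:deep} and Theorem~\ref{thm:wet}. For $d=1$, we have $v(\delta)=\min(2\delta,1)$ and $\E[1-\mu(K_n)]=2/(n+1)$.
\end{proof}

\begin{proof}[Proof of the corollaries]
The case $d=1$ of Corollary~\ref{cor:BL} was just computed. For $d\ge2$, the upper bound follows from \eqref{eq:deep}, Theorem~\ref{thm:wet} and Lemma~\ref{lem:compare}. For large $d$, the lower bound follows from Theorems~\ref{thm:main} and~\ref{thm:wet}. For bounded $d$, a point of depth at most $1/(2n)$ is missed with probability at least $1/2$, and Theorem~\ref{thm:wet} applies again.

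Corollary~\ref{cor:typical} follows from Theorem~\ref{thm:threshold}, Lemma~\ref{lem:compare} and Theorem~\ref{thm:e} with $\delta=1/2$.
\end{proof}

\section{Appendix}

\subsection{Known facts on log-concave measures}

\begin{itemize}
\item[(A1)] (See \cite{LV}.) Products and marginals of log-concave functions are log-concave. A centered log-concave real variable with variance $\varsigma^2$ has density at most $1/\varsigma$ and $j$-th absolute moment at most $C_j\varsigma^j$. Every closed halfspace containing the barycenter has measure at least $1/e$. An isotropic log-concave density $g$ on $\R^d$ satisfies $g(y)\ge2^{-9d|y|}g(0)$ for $|y|\le1/9$.

\item[(A2)] Let $Y$ have a log-concave density $g$ on $\R^d$, with barycenter $b$ and covariance $\Sigma$. Then $\sup g\le e^dg(b)$ \cite{Fra}, $\ \E\log(g(b)/g(Y))\le d$ \cite{BM}, and
\[
c^d\le g(b)^2\det\Sigma\le C^d~.
\]
The lower bound is classical. The upper bound is the slicing theorem of Klartag and Lehec \cite{KL}.

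\item[(A3)] (\cite{Kla23}.) If $X$ is isotropic and log-concave in $\R^d$, $d\ge2$, then $\Var\varphi(X)\le C\log d\ \E|\nabla\varphi(X)|^2$ for locally Lipschitz $\varphi$. By tensorization, the same holds for products of such laws and uniform laws on unit intervals.

\item[(A4)] (\cite{BGP}.) Every log-concave measure satisfies $\int\ol d\,d\mu\ge e^{-Cd}$. Hence $\mu\{\ol d\ge e^{-C'd}\}\ge e^{-C'd}$.

\item[(A5)] (\cite[Theorem 3.3 and (3.6)]{ALPT}.) Let $X_1,\ldots,X_n$ be independent, isotropic and log-concave, with $d\le n\le\exp(cd^c)$. With probability at least $1-C\exp(-cd^c)$, every $b\in\R^n$ with at most $cd/\log^2(Cn/d)$ nonzero coordinates satisfies
\[
d|b|^2/2\le\Big|\sum_ib_iX_i\Big|^2\le2d|b|^2~.
\]

\item[(A6)] Let $X$ be isotropic and log-concave. For a uniform random direction $u$, the total variation distance between the marginal of $X$ along $u$ and the standard normal law tends to $0$ in probability as $d\to\infty$, uniformly in the law of $X$ \cite{Kla07}. For independent copies of $X$, the sum $(X_1+\cdots+X_j)/\sqrt j$ can be coupled with a standard Gaussian vector at mean square distance at most $Cd\log d/j$, by \cite{CFP} and (A3).

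\item[(A7)] (\cite[Proposition 10]{HLO}.) For every absolutely continuous measure and $n>d$,
\[
\PP\{x\notin K_n\}\le\frac{n(1-\ol d(x))}{n-d}\,\PP\{x\notin K_{n-1}\}~.
\]
\end{itemize}

\subsection{A normal approximation}

The following lemma is a variant of the central limit theorem for inner products of independent vectors \cite{JLV,Liu}. It uses the Stein kernel of \cite{CFP}. The notation is that of Section~\ref{sec:threshold}.

\begin{lemma}\label{lem:clt}
Let $X$ be isotropic and log-concave. Let $z$ be independent of $X$ and centered, with $|z|\lesssim1$ and Poincar\'e constant $\lesssim1/d$. Put $s^2=\E|z|^2$. On an extended probability space there is a standard normal $Z$, independent of $X$, with $\E(\ip zX-sZ)^2\approx0$.
\end{lemma}

\begin{proof}
Let $\Sigma=\Cov(z)$, so $\|\Sigma\|\lesssim1/d$. Put $\varphi_X(t)=\E_ze^{it\ip zX}$ and $\varphi=\E\varphi_X$. The gradient of $\varphi_X(t)$ in $X$ has squared norm $\lesssim t^2/d$. By (A3), $\Var\varphi_X(t)\lesssim t^2/d$.

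By (A3) and the Riesz representation theorem, there is a matrix field $\Gamma$ with $\E[Xg(X)]=\E[\Gamma(X)\nabla g(X)]$ for Lipschitz $g$, and $\E\|\Gamma\|_{HS}^2\lesssim d$. Linear functions $g$ show that $\E\Gamma=I$. We have
\[
\varphi'(t)=-t\,\E\big[z^T\Gamma(X)z\;e^{it\ip zX}\big]~.
\]
By the Poincar\'e inequality for $z$, the mean square difference between $z^T\Gamma z$ and $\tr(\Gamma\Sigma)$ is $\lesssim1/d$. The variable $\tr(\Gamma\Sigma)$ depends only on $X$, and has mean $s^2$ and second moment $\lesssim1$. Hence $|\varphi'+ts^2\varphi|\lesssim(|t|+t^2)/\sqrt d$. Integrating,
\[
\E\big|\varphi_X(t)-e^{-s^2t^2/2}\big|^2\lesssim(t^2+t^6)/d~.
\]
Let $\mathsf F_X$ be the distribution function of $\ip zX$ given $X$, and let $\mathsf F$ be that of $sZ$. Plancherel's identity, split at $|t|=d^{1/6}$, gives $\E\int(\mathsf F_X-\mathsf F)^2\lesssim d^{-1/6}$. The Cauchy--Schwarz inequality on $[-d^{1/12},d^{1/12}]$ and Chebyshev's inequality outside it give $\E\int|\mathsf F_X-\mathsf F|\approx0$.

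The conditional quantile coupling therefore produces $Z$, independent of $X$, with $\E|\ip zX-sZ|\approx0$. Fourth moments are $\lesssim1$, so H\"older's inequality gives the claim.
\end{proof}

\end{document}
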